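\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\wto}{\rightharpoonup}

\title{A short convergence proof of extragradient algorithms for equilibrium
problems and symmetric generalized hybrid mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of strong convergence for the two hybrid
extragradient algorithms of Dinh and Kim. These algorithms seek a solution of a
pseudomonotone equilibrium problem that is also a fixed point of a symmetric
generalized hybrid mapping. One affine estimate controls both problems, and it
shows that the original condition $\alpha_k\to1$ on the Ishikawa parameters can
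be dropped. For the linesearch algorithm we require the selected subgradients
to be bounded. The original proof relies on this property, and an example in
the plane shows that the original statement is false without it. It holds
automatically for ordinary subgradients of a weakly continuous bifunction on
the whole space.

\medskip\noindent
\textbf{Mathematics Subject Classification} 47H09, 47J25, 90C33
\end{abstract}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\HH$,
and the arrows $\to$ and $\wto$ stand for strong and weak convergence. Given
$f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem
\cite{BO} asks for a point of
\[
Sol(C,f)=\{q\in C:\ f(q,a)\ge0\ \text{ for all } a\in C\}.
\]
Given also $T:C\to C$ with fixed point set $Fix(T)$, and a point $x^g\in C$, we
look for the point $P_S(x^g)$ of
\[
S=Sol(C,f)\cap Fix(T)
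\]
nearest to $x^g$. The mapping $T$ will be
$(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid \cite{HST,KT},
which means that for all $x,y\in C$
\begin{equation}\label{sgh}
\begin{split}
\alpha\|Tx-Ty\|^2&+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)\\
&+\gamma\|x-y\|^2+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le0 .
\end{split}
\end{equation}

The idea of forcing strong convergence by projecting $x^g$ onto two half-spaces
goes back to Haugazeau \cite{Hau}. It was developed by Bauschke and Combettes
\cite{BC} and by Nakajo and Takahashi \cite{NT}, and Martinez-Yanes and Xu
\cite{MX} applied it to Ishikawa's iteration. For the present problem,
Moradlou and Alizadeh \cite{MA} used the following scheme, started at $x^0=x^g$:
\begin{equation}\label{scheme}
\begin{cases}
t^k=\alpha_kx^k+(1-\alpha_k)Tx^k,\\
u^k=\beta_kt^k+(1-\beta_k)Tv^k,\\
C_k=\{a\in\HH:\ \|a-u^k\|\le\|a-x^k\|\},\\
Q_k=\{a\in\HH:\ \langle a-x^k,x^g-x^k\rangle\le0\},\\
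x^{k+1}=P_{C_k\cap Q_k\cap C}(x^g).
\end{cases}
\end{equation}
In their work $f$ is monotone and $v^k$ solves a regularized equilibrium
problem. Dinh and Kim \cite{DK} reached pseudomonotone bifunctions by computing
$v^k$ with an extragradient step \cite{Kor,TDN}, either under a Lipschitz-type
condition \cite[Theorem~1]{DK} or with a linesearch \cite[Theorem~2]{DK}.
Closely related results for other classes of mappings are due to Anh \cite{Anh}
and to Vuong, Strodiot and Nguyen \cite{VSN}.

The analysis in \cite{DK} assumes $\alpha_k\to1$ and rests on seven quoted
lemmas. For the linesearch it passes through an upper semicontinuity statement
for subdifferentials and a two-case study of weak limits. These last two steps
reappear in later work such as \cite{DHF,DHK}.

Our proof uses only textbook facts about Hilbert spaces, and it is shorter for
three reasons.
\begin{itemize}
\item We evaluate one affine function at $u^k$. The resulting estimate
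\eqref{key} controls the equilibrium step and the fixed point step together,
for arbitrary $\alpha_k\in[0,1]$.
\item Once a single weak cluster point lies in $S$, the inequality defining
$Q_k$ gives strong convergence and identifies the limit. We need no separate
convergence lemma, and we need not know that $S$ is closed or convex.
\item Weak continuity makes $f$ uniformly continuous on bounded sets. This
bounds the auxiliary points and handles the backtracking, with no continuity
theory for subdifferentials.
\end{itemize}
Several ingredients are known, and we reprove them for completeness. The
elementary properties of $C_k$ and $Q_k$ come from \cite{BC,NT}, and the
one-step estimates in Lemmas \ref{L:eg} and \ref{L:ls} come from
\cite{Anh,TDN}. Writing quasi-nonexpansiveness as an inner product inequality
is standard. Treating $v^k$ abstractly is in the spirit of \cite{AKT,BC}.

Theorem~\ref{T1} below contains \cite[Theorem~1]{DK}. The linesearch result
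\cite[Theorem~2]{DK} is false as stated (Example~\ref{ex}).
Theorem~\ref{T2} corrects it by assuming that the selected subgradients are
bounded, a property that the proof in \cite{DK} asserts and uses.

Section 2 collects the assumptions and analyses the scheme \eqref{scheme}.
Sections 3 and 4 apply this analysis to the two algorithms.

\section{Preliminaries}

We keep the labels of \cite{DK} for the assumptions.
\begin{itemize}
\item[$(A_1)$] $f(a^k,b^k)\to f(a,b)$ whenever $a^k\wto a$ and $b^k\wto b$ in $C$.
\item[$(A_2)$] Each $f(x,\cdot)$ is convex, lower semicontinuous and
subdifferentiable on $C$.
\item[$(A_3)$] $f(x,q)\le0$ whenever $x\in C$ and $q\in Sol(C,f)$.
\item[$(A_4)$] There are $L_1,L_2>0$ such that, for all $x,y,z\in C$,
\[
f(x,z)-f(x,y)-f(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2 .
\]
\item[$(A_5)$] $T:C\to C$ has a fixed point and satisfies \eqref{sgh} with
$\alpha+2\beta+\gamma\ge0$, $\alpha+\beta>0$ and $\delta\ge0$.
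\end{itemize}
As in \cite{DK}, the subdifferential is taken relative to $C$:
\begin{equation}\label{subd}
\partial_2f(z,x)=\{w\in\HH:\ f(z,a)\ge f(z,x)+\langle w,a-x\rangle
\ \text{ for all } a\in C\}.
\end{equation}
The parameters always satisfy
\[
0\le\alpha_k\le1,\qquad 0\le\beta_k\le\bar\beta<1,\qquad
0<\underline\rho\le\rho_k\le\bar\rho .
\]
Both algorithms begin iteration $k$ by computing
\begin{equation}\label{yk}
y^k=\arg\min\big\{\rho_kf(x^k,a)+\tfrac12\|a-x^k\|^2:\ a\in C\big\}.
\end{equation}
The objective is strongly convex and lower semicontinuous, so $y^k$ exists and
is unique. The first lemma is the usual optimality condition for such problems.

\begin{lemma}\label{L:prox}
Let $g$ be a real convex function on a convex set $D\subset\HH$, and let $y$
minimize $g+\frac12\|\cdot-x\|^2$ over $D$. Then, for all $a\in D$,
\[
2[g(a)-g(y)]\ \ge\ 2\langle x-y,a-y\rangle=\|x-y\|^2+\|y-a\|^2-\|x-a\|^2 .
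\]
In particular, $y=P_D(x)$ satisfies $\langle x-y,a-y\rangle\le0$ and
$\|y-a\|\le\|x-a\|$.
\end{lemma}

\begin{proof}
Comparing $y$ with $y+t(a-y)$ for $0<t\le1$ gives
$0\le t[g(a)-g(y)]-t\langle x-y,a-y\rangle+\frac{t^2}2\|a-y\|^2$.
Divide by $t$ and let $t\to0$. The projection is the case $g=0$.
\end{proof}

The next two properties are due to \cite{KT} and \cite{HST}. We obtain both by
putting \eqref{sgh} into the $\lambda$-hybrid form of Aoyama, Iemoto, Kohsaka
and Takahashi \cite{AIKT}.

\begin{lemma}\label{L:T}
Assume $(A_5)$. Then $\|Tx-q\|\le\|x-q\|$ for $x\in C$ and $q\in Fix(T)$.
Moreover, if $v^k\wto p$ in $C$ and $v^k-Tv^k\to0$, then $Tp=p$.
\end{lemma}

\begin{proof}
Put $r=x-Tx$ and $s=y-Ty$. Insert the identity
\[
\|x-Ty\|^2+\|y-Tx\|^2=\|x-y\|^2+\|Tx-Ty\|^2+2\langle r,s\rangle
\]
into \eqref{sgh}. Since $\delta\ge0$ and $-(\beta+\gamma)\le\alpha+\beta$, we get
\[
\|Tx-Ty\|^2\le\|x-y\|^2+c\langle r,s\rangle,\qquad c=-2\beta/(\alpha+\beta).
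\]
Taking $y=q$ proves the first claim. As $Tx-Ty=(x-y)-(r-s)$, the same
inequality reads $\|r-s\|^2\le2\langle x-y,r-s\rangle+c\langle r,s\rangle$.
With $x=v^k$ and $y=p$, it gives $\|p-Tp\|^2\le0$ in the limit.
\end{proof}

The following lemma is the core of the paper.

\begin{lemma}\label{L:main}
Assume $(A_1)$, $(A_2)$, $(A_5)$ and $S\ne\emptyset$. Suppose that at each step
of \eqref{scheme} the point $v^k\in C$ is chosen so that
\[
\Delta_k(q):=\|x^k-q\|^2-\|v^k-q\|^2\ge0\quad\text{for all } q\in S .
\]
\begin{itemize}
\item[(i)] The sequence $\{x^k\}$ is well defined and bounded, and
$\Delta_k(q)\to0$ for each $q\in S$.
\item[(ii)] If also $x^k-y^k\to0$ and $x^k-v^k\to0$, then $\{x^k\}$, $\{y^k\}$,
$\{v^k\}$ and $\{u^k\}$ converge strongly to $P_S(x^g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $q\in S$, and let $B_k$ be the closed ball with centre $q$ and radius
$\|x^k-q\|$. By Lemma~\ref{L:T} it contains $Tx^k$ and $Tv^k$, hence $t^k$ and
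$u^k$. Thus $S\subset C_k$. Also $Q_0=\HH$, and
$C_k\cap Q_k\cap C\subset Q_{k+1}$ by Lemma~\ref{L:prox}. By induction, every
$x^k$ is defined and $S\subset Q_k$.

With $R_k=\|x^k-x^g\|$, the definition of $Q_k$ says that
\begin{equation}\label{Q}
\|a-x^k\|^2\le\|a-x^g\|^2-R_k^2\qquad(a\in Q_k).
\end{equation}
Taking $a=q$ shows that $\{R_k\}$ is bounded. Taking $a=x^{k+1}$ then shows
that $R_k$ increases to a finite limit $R$ and that $x^{k+1}-x^k\to0$. Since
$x^{k+1}\in C_k$, we get $\|x^k-u^k\|\le2\|x^{k+1}-x^k\|\to0$.

Now consider the affine function
\[
\ell_k(a)=2\langle x^k-a,x^k-q\rangle=\|x^k-a\|^2+\|x^k-q\|^2-\|a-q\|^2 .
\]
It is nonnegative on $B_k$, so $\ell_k(u^k)\ge(1-\bar\beta)\ell_k(Tv^k)$.
Together with $\|Tv^k-q\|\le\|v^k-q\|$, this gives
\begin{equation}\label{key}
\|x^k-Tv^k\|^2+\Delta_k(q)\ \le\ \ell_k(Tv^k)\ \le\
\frac{2\langle x^k-u^k,x^k-q\rangle}{1-\bar\beta}\ \longrightarrow\ 0 .
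\end{equation}

(ii) Choose a subsequence along which $x^k\wto p\in C$. Along it, $y^k\wto p$
and $v^k\wto p$. By \eqref{key} we have $v^k-Tv^k\to0$, so $Tp=p$ by
Lemma~\ref{L:T}. For $a\in C$, Lemma~\ref{L:prox} gives
\[
f(x^k,a)-f(x^k,y^k)\ge\rho_k^{-1}\langle x^k-y^k,a-y^k\rangle\to0,
\]
so $f(p,a)\ge0$ by $(A_1)$. Hence $p\in S$.

Weak lower semicontinuity of the norm gives $\|p-x^g\|\le R$. Since $p$ lies in
every $Q_k$, inequality \eqref{Q} yields $\|p-x^k\|^2\le R^2-R_k^2\to0$ for the
whole sequence. Consequently $y^k,v^k,u^k\to p$ as well. Finally, letting
$k\to\infty$ in \eqref{Q} gives $\|q-p\|^2+\|p-x^g\|^2\le\|q-x^g\|^2$ for all
$q\in S$. So $p$ is the unique point of $S$ nearest to $x^g$.
\end{proof}

\section{The extragradient algorithm}

\noindent\textbf{Algorithm 1} \cite{DK}.
\begin{itemize}
\item[] \textbf{Initialization.} Set $x^0=x^g$ and take parameters as in
Section 2, with $\bar\rho<\min\{\frac1{2L_1},\frac1{2L_2}\}$.
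\item[] \textbf{Iteration $k$.}
\begin{itemize}
\item[] \emph{Step 1.} Compute $y^k$ by \eqref{yk}, and then
\[
z^k=\arg\min\big\{\rho_kf(y^k,a)+\tfrac12\|a-x^k\|^2:\ a\in C\big\}.
\]
\item[] \emph{Step 2.} Compute $x^{k+1}$ by \eqref{scheme} with $v^k=z^k$.
\end{itemize}
\end{itemize}

\begin{lemma}[\cite{Anh,TDN}]\label{L:eg}
Under $(A_2)$--$(A_4)$, every $q\in S$ satisfies
\[
\Delta_k(q)\ge(1-2\rho_kL_1)\|x^k-y^k\|^2+(1-2\rho_kL_2)\|y^k-z^k\|^2 .
\]
\end{lemma}

\begin{proof}
We omit the index $k$. Lemma~\ref{L:prox}, applied to the two minimizations,
gives
\begin{align*}
\|x-y\|^2+\|y-z\|^2-\|x-z\|^2&\le2\rho\,[f(x,z)-f(x,y)],\\
\|x-z\|^2-\Delta(q)&\le2\rho\,[f(y,q)-f(y,z)].
\end{align*}
Add these, and use $f(y,q)\le0$ and $(A_4)$.
\end{proof}

\begin{theorem}\label{T1}
Assume $(A_1)$--$(A_5)$ and $S\neq\emptyset$. Then the sequences $\{x^k\}$,
$\{y^k\}$, $\{z^k\}$ of Algorithm~1 converge strongly to $P_S(x^g)$.
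\end{theorem}

\begin{proof}
The two coefficients in Lemma~\ref{L:eg} are bounded below by a positive
constant. So Lemma~\ref{L:main}(i) applies and forces $x^k-y^k\to0$ and
$y^k-z^k\to0$. Now apply Lemma~\ref{L:main}(ii).
\end{proof}

\section{The extragradient algorithm with linesearch}

\noindent\textbf{Algorithm 2} \cite{DK}.
\begin{itemize}
\item[] \textbf{Initialization.} Set $x^0=x^g$ and take parameters as in
Section 2, together with $\eta,\mu\in(0,1)$ and
$\gamma_k\in[\underline\gamma,\bar\gamma]\subset(0,2)$.
\item[] \textbf{Iteration $k$.}
\begin{itemize}
\item[] \emph{Step 1.} Compute $y^k$ by \eqref{yk} and put $d_k=\|x^k-y^k\|$.
If $d_k=0$, put $v^k=x^k$ and go to Step 4.
\item[] \emph{Step 2.} Test the points $z=x^k+\eta^m(y^k-x^k)$ for
$m=1,2,\dots$ until
\begin{equation}\label{armijo}
f(z,x^k)-f(z,y^k)\ge\frac{\mu}{2\rho_k}\,d_k^2 .
\end{equation}
Let $z^k$ be the accepted point and $\eta_k$ the corresponding value of $\eta^m$.
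\item[] \emph{Step 3.} Choose $w^k\in\partial_2f(z^k,x^k)$ and put
\[
\sigma_k=f(z^k,x^k)/\|w^k\|^2,\qquad v^k=P_C(x^k-\gamma_k\sigma_kw^k).
\]
\item[] \emph{Step 4.} Compute $x^{k+1}$ by \eqref{scheme}.
\end{itemize}
\end{itemize}
When $d_k=0$ we set $z^k=x^k$, $\eta_k=\eta$, $w^k=0$ and $\sigma_k=0$. In all
cases we write $s_k=\sigma_k\|w^k\|$.

\begin{lemma}[cf.\ \cite{TDN}]\label{L:ls}
Assume $(A_1)$--$(A_3)$ and let $q\in S$. Then Steps 2 and 3 are well defined,
and
\[
\frac{\mu\eta_kd_k^2}{2\rho_k}\le f(z^k,x^k)=s_k\|w^k\|,\qquad
\|v^k-x^k\|\le2s_k,\qquad
\Delta_k(q)\ge\gamma_k(2-\gamma_k)s_k^2 .
\]
\end{lemma}

\begin{proof}
We may assume $d_k>0$. Lemma~\ref{L:prox} with $a=x^k$ gives
\begin{equation}\label{descent}
d_k^2\le-\rho_kf(x^k,y^k).
\end{equation}
Since $\mu<1$, any $z$ that fails the test \eqref{armijo} therefore satisfies
\begin{equation}\label{reject}
d_k^2<2\rho_k\big[f(z,y^k)-f(x^k,y^k)-f(z,x^k)\big].
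\end{equation}
The right side tends to $0$ as $z\to x^k$, so the search stops.

By convexity, $0=f(z^k,z^k)\le(1-\eta_k)f(z^k,x^k)+\eta_kf(z^k,y^k)$. With
\eqref{armijo}, this gives the first inequality. By \eqref{subd} and $(A_3)$,
\[
\langle w^k,x^k-q\rangle\ge f(z^k,x^k)-f(z^k,q)\ge f(z^k,x^k)>0,
\]
so $w^k\ne0$. Finally, Lemma~\ref{L:prox} gives $\|v^k-x^k\|\le\gamma_ks_k$ and
\[
\|v^k-q\|^2\le\|x^k-q-\gamma_k\sigma_kw^k\|^2
\le\|x^k-q\|^2-2\gamma_ks_k^2+\gamma_k^2s_k^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{T2}
Assume $(A_1)$--$(A_3)$, $(A_5)$ and $S\ne\emptyset$. Then the sequences
$\{x^k\}$ and $\{y^k\}$ of Algorithm~2 are bounded. If $\{w^k\}$ is bounded,
then $\{x^k\}$, $\{y^k\}$ and $\{u^k\}$ converge strongly to $P_S(x^g)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{L:ls} and \ref{L:main}(i), $\{x^k\}$ is bounded, $s_k\to0$ and
$v^k-x^k\to0$.

Note that $f$ is uniformly continuous on bounded subsets of $C\times C$.
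Indeed, two bounded sequences in $C\times C$ whose difference tends to $0$ have
a common weak limit along a subsequence, so by $(A_1)$ their values under $f$
cannot stay apart.

Suppose that $1\le d_k\to\infty$ along a subsequence. The points
$a^k=x^k+d_k^{-2}(y^k-x^k)\in C$ satisfy $a^k-x^k\to0$, so $f(x^k,a^k)\to0$.
But convexity and \eqref{descent} give $f(x^k,a^k)\le-1/\bar\rho$. Hence
$\{y^k\}$ is bounded.

Now let $\{w^k\}$ be bounded. Then $\eta_kd_k^2\to0$ by Lemma~\ref{L:ls}.
Suppose that $d_k\ge\varepsilon>0$ along a subsequence. Then $\eta_k\to0$ along
it, so eventually the point $z=x^k+(\eta_k/\eta)(y^k-x^k)$ was tested and
rejected. Its distance from $x^k$ tends to $0$. By uniform continuity the right
side of \eqref{reject} tends to $0$, a contradiction. Thus $d_k\to0$, and
Lemma~\ref{L:main}(ii) applies.
\end{proof}

The convergence proofs are now complete. It remains to compare the hypothesis
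on $\{w^k\}$ with \cite[Theorem~2]{DK}. That theorem assumes instead that $f$
satisfies $(A_1)$ on an open convex set $\Omega\supset C$, and its proof
deduces the boundedness of $\{w^k\}$ from \cite[Lemma~3]{DK}. However, one may
add any normal vector of $C$ at $x$ to an element of \eqref{subd}, and this can
destroy convergence to a solution.

\begin{example}\label{ex}
Let $\HH=\Omega=\mathbb R^2$, $C=[0,1]\times\{0\}$, $f(x,y)=y_1-x_1$, $T=I$ and
$x^g=(1,0)$. Take $\alpha_k=\rho_k=\gamma_k=1$, $\beta_k=0$ and
$\eta=\mu=\frac12$. All hypotheses of \cite[Theorem~2]{DK} hold, and $S=\{0\}$.
If $x^k=(\xi_k,0)$ with $0<\xi_k\le1$, then $y^k=0$ and $z^k=x^k/2$. The choice
$w^k=(1,2^k)\in\partial_2f(z^k,x^k)$ gives
\[
\sigma_k=\frac{\xi_k}{2(1+4^k)},\qquad u^k=v^k=(\xi_k-\sigma_k,0),\qquad
\xi_{k+1}=\xi_k-\frac{\sigma_k}2\ge\xi_k-4^{-k-1}.
\]
Hence $\xi_k\ge\frac23$ for all $k$, and $\{x^k\}$ does not converge to
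$P_S(x^g)=0$.
\end{example}

If the subgradients are taken on $\Omega$ rather than on $C$, boundedness is
automatic in the usual settings.

\begin{proposition}\label{P}
Assume $(A_1)$--$(A_3)$, $(A_5)$ and $S\ne\emptyset$. Suppose that $f$ is
defined and satisfies $(A_1)$ on an open convex set $\Omega\supset C$, and that
each $w^k$ chosen in Step 3 satisfies the inequality in \eqref{subd} for all
$a\in\Omega$. Then $\{w^k\}$ is bounded in each of the following cases:
\begin{itemize}
\item[(a)] $\Omega$ contains all points within some fixed positive distance of
$C$, for instance $\Omega=\HH$;
\item[(b)] $\Omega$ is weakly open, as it always is when $\dim\HH<\infty$;
\item[(c)] $\{x^k\}$ converges strongly.
\end{itemize}
\end{proposition}

\begin{proof}
By the first assertion of Theorem~\ref{T2}, $\{x^k\}$ and $\{z^k\}$ are
bounded. If $\{w^k\}$ is not, pass to a subsequence along which
$\|w^k\|\to\infty$ and both $x^k$ and $z^k$ converge weakly in $C$. Then
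$h^k=w^k/\|w^k\|^2\to0$, and in each case $x^k+h^k\in\Omega$ for large $k$.
This gives the contradiction
\[
1=\langle w^k,h^k\rangle\le f(z^k,x^k+h^k)-f(z^k,x^k)\to0 .\qedhere
\]
\end{proof}

\begin{remark}
For subgradients taken on an arbitrary open convex $\Omega$, case (c) shows
that boundedness of $\{w^k\}$ is necessary as well as sufficient for the
conclusion of \cite[Theorem~2]{DK}. We do not decide whether a run with such
subgradients can violate it outside cases (a) and (b).

The argument of \cite{DK} does not cover that variant either, because
\cite[Lemma~3]{DK} fails there too. To see this, let $C$ be the closed unit
ball of $\ell^2$, and put
\[
\Omega=\{x\in\ell^2:\ |x_n|<1+n^{-3}\text{ for all }n\},\qquad
g(x)=\sum_{n\ge1}n^{-2}x_n^{2n^3}.
\]
The series converges uniformly on the open convex set $\Omega$, so
$f(x,y)=g(y)-g(x)$ satisfies $(A_1)$ there and is convex in $y$. The unit
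vectors $e_n$ tend weakly to $0$, and $\partial g(0)=\{0\}$. That lemma would
therefore bound the subgradients of $g$ at $e_n$ uniformly for large $n$. But
$2ne_n$ is such a subgradient on all of $\Omega$.
\end{remark}

\medskip\noindent
\textbf{Conclusion.} The strong convergence of both algorithms comes down to
inequalities \eqref{Q} and \eqref{key}. For each algorithm one checks only that
$\Delta_k(q)\ge0$, and that $\Delta_k(q)\to0$ forces $x^k-y^k\to0$ and
$x^k-v^k\to0$. The parameters $\alpha_k\in[0,1]$ are unrestricted, and $T$
enters only through the two properties in Lemma~\ref{L:T}.

\begin{thebibliography}{99}

\bibitem{Anh} Anh, P.N.: A hybrid extragradient method extended to fixed point
problems and equilibrium problems. Optimization 62, 271--283 (2013)

\bibitem{AIKT} Aoyama, K., Iemoto, S., Kohsaka, F., Takahashi, W.: Fixed point
and ergodic theorems for $\lambda$-hybrid mappings in Hilbert spaces.
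J. Nonlinear Convex Anal. 11, 335--343 (2010)

\bibitem{AKT} Aoyama, K., Kohsaka, F., Takahashi, W.: Strongly relatively
nonexpansive sequences in Banach spaces and applications. J. Fixed Point Theory
Appl. 5 (2009)

\bibitem{BC} Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence
principle for Fej\'er-monotone methods in Hilbert spaces. Math. Oper. Res. 26,
248--264 (2001)

\bibitem{BO} Blum, E., Oettli, W.: From optimization and variational
inequalities to equilibrium problems. Math. Student 63 (1994)

\bibitem{DHF} Deng, L., Hu, R., Fang, Y.: A linesearch projection algorithm for
solving equilibrium problems without monotonicity in Hilbert spaces.
arXiv:2006.04022 (2020)

\bibitem{DHK} Dinh, B.V., Hai, N.N., Kim, D.S.: Weak convergence theorems for a
symmetric generalized hybrid mapping and an equilibrium problem.
arXiv:1805.02499 (2018)

\bibitem{DK} Dinh, B.V., Kim, D.S.: Extragradient algorithms for equilibrium
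problems and symmetric generalized hybrid mappings. arXiv:1508.03907 (2015)

\bibitem{Hau} Haugazeau, Y.: Sur les in\'equations variationnelles et la
minimisation de fonctionnelles convexes. Th\`ese, Universit\'e de Paris (1968)

\bibitem{HST} Hojo, M., Suzuki, T., Takahashi, W.: Fixed point theorems and
convergence theorems for generalized hybrid non-self mappings in Hilbert
spaces. J. Nonlinear Convex Anal. 14, 363--376 (2013)

\bibitem{KT} Kawasaki, T., Takahashi, W.: Existence and mean approximation of
fixed points of generalized hybrid mappings in Hilbert spaces. J. Nonlinear
Convex Anal. 14, 71--87 (2013)

\bibitem{Kor} Korpelevich, G.M.: The extragradient method for finding saddle
points and other problems. Ekon. Mat. Metody 12, 747--756 (1976)

\bibitem{MX} Martinez-Yanes, C., Xu, H.K.: Strong convergence of the CQ method
for fixed point iteration processes. Nonlinear Anal. 64, 2400--2411 (2006)

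\bibitem{MA} Moradlou, F., Alizadeh, S.: Strong convergence theorem by a new
iterative method for equilibrium problems and symmetric generalized hybrid
mappings (2015). Cited here as described in \cite{DK}

\bibitem{NT} Nakajo, K., Takahashi, W.: Strong convergence theorems for
nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. 279,
372--379 (2003)

\bibitem{TDN} Tran, D.Q., Dung, L.M., Nguyen, V.H.: Extragradient algorithms
extended to equilibrium problems. Optimization 57, 749--776 (2008)

\bibitem{VSN} Vuong, P.T., Strodiot, J.J., Nguyen, V.H.: Extragradient methods
and linesearch algorithms for solving Ky Fan inequalities and fixed point
problems. J. Optim. Theory Appl. 155, 605--627 (2012)

\end{thebibliography}
\end{document}
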